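# Lower Bounds for Finding Stationary Points in Convex–Concave Tensor Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor robust principal component analysis (TRPCA) splits an observed tensor into a low-rank part and a sparse part. Algorithms for nonconvex TRPCA usually aim at a stationary point. For the convex–concave singular value separation (CCSVS) model, Liu et al. (2024) state that their whole iteration sequence converges to such a point, and their estimates give a geometric rate. We show that the limit need not be stationary, and we bound what any other algorithm can achieve. Fix the separation parameter, the number $n_3$ of frontal slices and the normalized weights, with the reward for large singular values below the level at which the model becomes unbounded. For $n_3\ge2$, we embed box-constrained quadratic programs into the model so that their KKT points correspond exactly to its stationary points. As a result, it is CLS-hard to find a tensor within entrywise distance one of a stationary point, even for integer observations of polynomial magnitude. For local minimizers the task is PLS-hard. Thus no method with polynomial-time iterations approaches the stationary set at a polynomial rate, unless all of CLS is solvable in polynomial time. For every $n_3\ge1$, including matrices, meeting the difference-of-convex optimality conditions to an accuracy given in binary is CLS-complete. The results also cover the truncated nuclear norm.

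**Keywords** Low-rank tensor recovery · Convex–concave singular value separation · Stationary point · Convergence rate · CLS-completeness

## 1 Introduction

Robust principal component analysis (RPCA) recovers a low-rank matrix from grossly corrupted entries by minimizing a nuclear norm plus an $l_1$-norm (Candès et al., 2011). TRPCA extends it to color images and videos through the tensor nuclear norm (Lu et al., 2020). Both programs are convex, and both shrink the large singular values that carry most of the signal.

To avoid this shrinkage, Liu et al. (2024) proposed the CCSVS model

$$\min_{\mathcal X,\mathcal E}\ \mathrm{Sep}(\mathcal X)+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad\mathcal Y=\mathcal X+\mathcal E,\tag{1}$$

$$\mathrm{Sep}(\mathcal X)=\sum_k\vartheta_k\Big(\omega\sum_{j>r}\sigma_j(\overline{\mathcal X}^{(k)})-\sum_{j\le r}\omega_j\sigma_j(\overline{\mathcal X}^{(k)})\Big).$$

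It penalizes the small singular values of each Fourier slice and rewards the $r$ largest. Their main algorithmic statement is that the whole iteration sequence converges to a stationary point. They stress that this improves on subsequence convergence, because the iterate actually returned is then close to such a point.

We ask how strong a guarantee of this kind can be. NP-hardness of global minimization does not answer the question, since an algorithm may return whichever stationary point is easiest to find. A lower bound needs an observation for which *every* stationary point is hard to locate.

The contributions are as follows. They hold under Assumption 1, which fixes the parameters and keeps the objective coercive.

- We give an example in which the algorithm of Liu et al. converges geometrically to a point that is not stationary (Proposition 1).
- For $n_3\ge2$, we construct observations whose stationary points are an exact copy of the KKT points of a given quadratic program (Theorem 2). The key step is a global inequality that excludes all other stationary points (Theorem 1).
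- For $n_3\ge2$ and integer data of polynomial magnitude, coming within distance one of a stationary point is CLS-hard (Theorem 3). Unless CLS is easy, this excludes every polynomial convergence rate, and in particular a geometric one (Corollary 1).
- For every $n_3\ge1$, reducing the optimality residual to $\varepsilon$ is CLS-complete when $\varepsilon$ is given in binary. It can be done in time polynomial in $1/\varepsilon$ and the magnitude of the data (Theorem 4).

Section 2 reviews related works and Sect. 3 fixes the setting. Section 4 presents the construction. Sections 5 and 6 analyze it globally and locally, and Sect. 7 derives the lower bounds. Section 8 concludes. Two auxiliary proofs are in the Appendix.

## 2 Related Works

(1) *Nonconvex TRPCA.* Setting $\omega_j=0$ in Eq. (1) gives the partial sum of singular values, also called the truncated nuclear norm. It was used for matrices by Oh et al. (2016) and for tensors by Zhang and Peng (2019). Such models are commonly solved by the augmented Lagrangian method with growing penalties. For convex RPCA, Lin et al. (2010, Theorem 3) showed that summable inverse penalties can produce a wrong limit. Proposition 1 transfers their observation to CCSVS.

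(2) *Complexity and landscape of RPCA.* Gillis and Vavasis (2018) proved that global rank-one $l_1$ approximation is NP-hard, by a reduction that also uses Hadamard matrices. On the positive side, Josz and Lai (2022) showed that rank-one $l_1$ factorization of a rank-one matrix has no spurious local minima. Gong et al. (2026) certified sharp local optimality of the true factors under random corruption. To our knowledge, no lower bound was known for finding an arbitrary stationary point of Eq. (1), even when all $\omega_j=0$.

(3) *Complexity of KKT points.* Fearnley et al. (2024) proved that finding a KKT point of a quadratic over a box is CLS-complete. Deligkas et al. (2026) extended this to unary coefficients. Our Lemma 2 is a constant-distance variant of their theorem. Its proof uses the truncation gate of Fearnley et al. (2024), and doubling chains like those used to reduce coefficients in linear systems (Kyng & Zhang, 2017).

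(4) *Other works.* Reproducing a quadratic program by Taylor expansion, as we do for $n_3=1$, also appears in work on market equilibria (Q. Liu et al., 2026). Our local analysis uses the dual certificate method of Candès et al. (2011). It also uses the principle that sharpness and weak convexity exclude nearby stationary points (Davis et al., 2018).

## 3 Preliminaries

### 3.1 Notations

Tensors are real and of size $N\times N\times n_3$. The frontal slices $\mathcal X^{(t)}$ are indexed modulo $n_3$, starting from $t=0$. The Fourier slices are $\overline{\mathcal X}^{(k)}=\sum_t\zeta^{kt}\mathcal X^{(t)}$, where $\zeta=e^{-2\pi\mathrm i/n_3}$. We identify the tube $\mathcal X_{ij}$ with $\sum_t\mathcal X_{ijt}g^t\in\mathbb R[g]/(g^{n_3}-1)$. Passing to the $k$-th Fourier slice then means setting $g=\zeta^k$.

The norms $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. We write $\mathbf 1$ for an all-ones vector. We often use $\|\overline{\mathcal H}^{(k)}\|_*\le\|\overline{\mathcal H}^{(k)}\|_1\le\|\mathcal H\|_1$.

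**Convention.** $O(a)$ denotes a quantity of norm at most $N^ca$, where $c$ depends only on the parameters fixed in Assumption 1.

### 3.2 The Model and Its Stationary Points

Put
$$\Theta=\sum_k\vartheta_k,\qquad\theta_k=\frac{\vartheta_k}{\Theta},\qquad\alpha=\frac{\omega\Theta}{\lambda},\qquad\beta_j=\frac{\omega_j\Theta}{\lambda}.$$
After eliminating $\mathcal E$ and dividing by $\lambda$, Eq. (1) minimizes

$$F(\mathcal X)=f_1(\mathcal X)-f_2(\mathcal X)+\|\mathcal Y-\mathcal X\|_1,\tag{2}$$

where
$$f_1=\alpha\sum_k\theta_k\|\overline{\mathcal X}^{(k)}\|_*,\qquad f_2=\sum_k\theta_k\sum_{j\le r}(\alpha+\beta_j)\sigma_j(\overline{\mathcal X}^{(k)}).$$

**Assumption 1** The integers $n_3,r\ge1$ and the rational numbers $\omega>0$, $\vartheta_k>0$ and $1>\beta_1\ge\dots\ge\beta_r\ge0$ are fixed. The trade-off parameter has the recommended value $\lambda=1/\sqrt{Nn_3}$. We use sizes $N>r$ for which $N/n_3$ is a perfect square, so that $\lambda$ is rational.

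This assumption is in force throughout. Both $f_1$ and $f_2$ are convex. With $\gamma=1-\beta_1$ we have $F(\mathcal X)\ge\gamma\|\mathcal X\|_1-\|\mathcal Y\|_1$, so a minimizer exists. If instead $\beta_1>1$, increasing a single entry of $\mathcal X$ from $\mathcal X=0$ sends $F$ to $-\infty$. The image experiments of Liu et al. have $\beta_1<10^{-3}$.

**Definition 1** A pair $(\mathcal X,\mathcal E)$ is an *$\varepsilon$-KKT pair* if $\|\mathcal Y-\mathcal X-\mathcal E\|_F\le\varepsilon$ and there exist
$$\mathcal L\in\partial f_1(\mathcal X)-\partial f_2(\mathcal X),\qquad\Lambda\in\partial\|\mathcal E\|_1,\qquad\|\mathcal L-\Lambda\|_F\le\varepsilon .$$
A tensor within Frobenius distance $\varepsilon$ of such an $\mathcal X$ is *$\varepsilon$-critical*. It is *critical* if $\varepsilon=0$. A critical point is *stationary* if $\mathcal L$ can be taken in the limiting subdifferential of $f_1-f_2$.

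The limiting subdifferential is contained in $\partial f_1-\partial f_2$, so stationarity is exactly Eq. (50) of Liu et al. By the sum rule (Rockafellar & Wets, 1998), $\mathcal X$ is stationary whenever $0$ is a Fréchet subgradient of $F$ at $\mathcal X$. This includes all local minimizers. Our CLS lower bounds hold for critical points, the weakest of these notions.

Let $\mathcal L\in\partial f_1(\mathcal X)-\partial f_2(\mathcal X)$. The convex sum and chain rules, together with $\sum_j\beta_j\sigma_j(\cdot)\le\beta_1\|\cdot\|_*$, give

$$\langle\mathcal L,\mathcal H\rangle\ge\alpha\sum_k\theta_k\,\mathrm{Re}\langle\mathbf P_k-\mathbf P'_k,\overline{\mathcal H}^{(k)}\rangle-\beta_1\|\mathcal H\|_1\quad\text{for all }\mathcal H.\tag{3}$$

Here $\mathbf P_k$ and $\mathbf P'_k$ are subgradients at $\overline{\mathcal X}^{(k)}$ of the nuclear norm and of the Ky Fan norm $\sum_{j\le r}\sigma_j$, respectively.

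### 3.3 Quadratic Programs

A point $\mathbf x$ in a box $\prod_{p=1}^d[a_p^-,a_p^+]$ is a *$\delta$-KKT point* of a function $q$ if, for every $p$,
$$x_p>a_p^-\ \Rightarrow\ \partial_pq(\mathbf x)\le\delta,\qquad x_p<a_p^+\ \Rightarrow\ \partial_pq(\mathbf x)\ge-\delta .$$
It is a *KKT point* if $\delta=0$. We use three published results.

- CLS $=$ PPAD $\cap$ PLS (Fearnley et al., 2022).
- Finding a KKT point of a rational quadratic polynomial on $[0,1]^d$ is CLS-complete (Fearnley et al., 2024).
- In a graph with integer weights, finding a cut that no single vertex move enlarges is PLS-complete (Schäffer & Yannakakis, 1991).

The next fact is standard.

**Lemma 1** *For a rational quadratic on a rational box, one can compute in polynomial time a $\delta>0$ such that any rational $\delta$-KKT point can be turned into a KKT point in polynomial time.*

*Proof* Fix the coordinates of the given point that lie at endpoints. Minimize $\delta'\ge0$ over the box, subject to the gradient inequalities that the given point is required to satisfy, with $\delta'$ in place of $\delta$. This linear program depends on the point only through index sets. Its value is therefore either zero or at least $2^{-\mathrm{poly}}$, uniformly in the point. Take $\delta$ below this bound. □

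A *unary program* is a form $q(\mathbf x)=\mathbf x^T\mathbf Q\mathbf x$ on a box, where the symmetric matrix $\mathbf Q$ and the endpoints $a_p^-\le a_p^+$ are integers written in unary.

**Lemma 2** *For unary programs, finding a point within $l_\infty$-distance $1/4$ of a KKT point is CLS-hard. Finding a point within that distance of a local minimizer is PLS-hard.*

The proof is in Sect. 9.1.

## 4 Methodology

### 4.1 Motivation

The algorithm analyzed by Liu et al. starts from $\mathcal E_0=\mathcal L_0=0$ and uses penalties $\mu_k=\mu_0\rho^k$ with fixed $\mu_0>0$ and $\rho>1$. It minimizes the augmented Lagrangian in $\mathcal X$ and then in $\mathcal E$, and sets $\mathcal L_{k+1}=\mathcal L_k+\mu_k(\mathcal Y-\mathcal X_{k+1}-\mathcal E_{k+1})$.

**Proposition 1** *The iterates $(\mathcal X_k,\mathcal E_k)$, $k\ge1$, converge with error at most $C\rho^{-k}$, where $C$ does not depend on $\mathcal Y$. Let $\mathcal D$ have zeroth slice $\mathrm{diag}(r+1,r,\dots,1,0,\dots,0)$ and all other slices zero. If $\alpha>1$, the limit for $\mathcal Y=M\mathcal D$ is not critical for any sufficiently large $M$.*

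*Proof* The two minimizations give

$$\mathcal L_{k+1}\in\lambda\,\partial\|\mathcal E_{k+1}\|_1,\qquad\mathcal L_{k+1}+\mu_k(\mathcal E_{k+1}-\mathcal E_k)\in\partial\,\mathrm{Sep}(\mathcal X_{k+1}).\tag{4}$$

Both functions are globally Lipschitz. Hence $\mathcal E_{k+1}-\mathcal E_k$ and $\mathcal Y-\mathcal X_{k+1}-\mathcal E_{k+1}$ are $O(1/\mu_k)$, uniformly in $\mathcal Y$. This proves the rate and bounds $\|\mathcal Y-\mathcal X_\infty\|_F$ independently of $\mathcal Y$.

The pairs $(\mathcal Y,\mathcal X)$ with $\mathcal X$ critical form a closed set that is invariant under positive scaling. If the limit were critical for arbitrarily large $M$, then $\mathcal D$ would be critical for the observation $\mathcal D$. But every element of $\partial f_1(\mathcal D)-\partial f_2(\mathcal D)$ has $(r+1,r+1,0)$ entry $\alpha>1$, while $\|\Lambda\|_\infty\le1$. □

So the stationarity assertion in Theorem 6 of Liu et al. fails. Their Eq. (80) has $\mathcal E_{k+1}$ in place of $\mathcal E_k$, which drops the term $\mu_k(\mathcal E_{k+1}-\mathcal E_k)$ of Eq. (4). One might hope to repair this with a better penalty schedule. The following construction limits every repair.

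### 4.2 The Proposed Construction

The idea comes from the identity
$$(1+ug)(1+vg)=1+(u+v)g+uv\,g^2 .$$
For a tensor of tubal rank one, the $l_1$ loss on one frontal slice can impose linear constraints, while the loss on another slice evaluates a quadratic form.

*A balancing variable.* Take a unary program. Add a variable $x_0$ with endpoints $a_0^\pm=\pm(1+\sum_{p\ge1}\max\{|a_p^-|,|a_p^+|\})$. Write $\mathbf y=(x_0,\mathbf x)$ and $s(\mathbf y)=\sum_{p=0}^dy_p$. Define the symmetric integer matrix $\widetilde{\mathbf Q}$ by $\mathbf y^T\widetilde{\mathbf Q}\mathbf y=q(\mathbf x)+s(\mathbf y)^2$.

*Sizes.* Put $\beta=\beta_r$. Choose the following integers in turn, each as small as possible.

- $m\ge\max\{6,a_0^+,\|\widetilde{\mathbf Q}\|_\infty\}$ is such that $m$ and $\beta m$ are even integers. Put $D=(d+1)m$.
- $n_0\ge\max\{D^2,C_0\}$ is a power of two, where $C_0\ge144$ is a large constant. Put $n=D+n_0$.
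- $N\ge rn$ is an admissible size with $\alpha\min_k\theta_k\ge10\sqrt n$.

Since $\alpha$ is a fixed multiple of $\sqrt N$, the ratio $N/n$ is bounded by a constant independent of $C_0$. For large $C_0$ we therefore have

$$\frac{10\sqrt n}{\min_k\theta_k}\le\alpha\le\frac{\gamma^2n}{400r^2}.\tag{5}$$

*The clean tensor.* Take disjoint sets $I_1,\dots,I_r\subset\{1,\dots,N\}$ of size $n$, and let $\mathbf e_b$ be the indicator of $I_b$ divided by $\sqrt n$. Put
$$\mathbf U=[\mathbf e_1,\dots,\mathbf e_r],\qquad\nu_b=(r+1-b)n,\qquad\mathbf J=\sum_b\nu_b\mathbf e_b\mathbf e_b^T .$$
Let $\mathcal J$ have zeroth slice $\mathbf J$ and all other slices zero. Every Fourier slice of $\mathcal J$ equals $\mathbf J$.

Only the all-ones block $I_r\times I_r$ will be corrupted. We call it the *active block*. Split $I_r=V\cup G$, where $|G|=n_0$ and $V$ is the union of groups $V_0,\dots,V_d$ of size $m$. Order each group cyclically. The positions $(i,i)$ and $(i,i+1)$ inside a group are called *links*.

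*Signs.* Put $\chi=1$ if $n_3\ge2$, and $\chi=2$ if $n_3=1$. Choose a $V\times V$ matrix $\mathbf K$ that is zero on the links and $\pm1$ elsewhere, with

$$\sum_{i\in V_p,\ j\in V_{p'}}K_{ij}=2\widetilde Q_{pp'}+\chi\beta m\,[p=p'].\tag{6}$$

This is possible because each block has an even number of free entries, at least $m^2-2m\ge4m$, and its target is even and of modulus at most $4m$. Let $\mathbf K'$ be $\mathbf K$ with $+1$ placed at each $(i,i)$ and $-1$ at each $(i,i+1)$. It also satisfies Eq. (6).

The row and column sums of $\mathbf K$ are even and less than $D$ in modulus. Take $D$ nonconstant rows of the Sylvester–Hadamard matrix of order $n_0$. By flipping at most $D/2$ entries per row, we obtain $V\times G$ sign matrices $\mathbf B,\mathbf C$ with
$$\mathbf B\mathbf 1=-\mathbf K\mathbf 1,\qquad\mathbf C\mathbf 1=-\mathbf K^T\mathbf 1,\qquad\|\mathbf B\|,\|\mathbf C\|\le\sqrt{n_0}+\sqrt2D\le3\sqrt{n_0}.$$
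Every row of $\mathbf B$ contains both signs. The following positions are called *signed*:

- in slice $1$, the non-links of $V\times V$, and all of $V\times G$ and $G\times V$, with signs given by $\mathbf K$, $\mathbf B$ and $\mathbf C^T$;
- if $n_3\ge2$, all of $V\times V$ in slice $2$, with signs given by $\mathbf K'$.

All other positions are called *tied*.

*The observation.* Let $0<\tau\le N^{-c_0}$, where $c_0$ is a sufficiently large integer constant. The exponents hidden in $O(\cdot)$ will not depend on $\tau$ or $c_0$. Define

$$\mathcal Y=\mathcal J+\tau\mathcal Z.\tag{7}$$

Here $\mathcal Z$ is zero at tied positions. At a signed position in $V_p\times G$ it equals $a_p^+$ or $a_p^-$, according to the sign. At every other signed position it equals $4m$ times the sign.

*The intended solutions.* For $\mathbf y$ in the box, let $\xi_i=y_p$ for $i\in V_p$ and $\xi_i=0$ for $i\in G$. Let $\Phi(\mathbf y)$ agree with $\mathcal J$ outside the active block, and inside it put

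$$\Phi(\mathbf y)_{ij}=\begin{cases}(1+\tau\xi_ig)(1-\tau\xi_jg),&n_3\ge2,\\(1+\tau\xi_i)/(1+\tau\xi_j),&n_3=1.\end{cases}\tag{8}$$

Its Fourier slices have rank $r$. The difference $\Phi(\mathbf y)-\mathcal J$ vanishes at tied positions, equals $\tau y_p$ on $V_p\times G$ in slice $1$, and has entries of modulus at most $4m\tau$. Hence $\mathcal Y-\Phi(\mathbf y)$ vanishes at tied positions, and at signed positions it is zero or has the prescribed sign.

### 4.3 The Dual Certificate

Put $\kappa_t=\sum_k\theta_k\,\mathrm{Re}\,\zeta^{kt}\in[-1,1]$.

**Lemma 3** *There is a tensor $\mathcal S$ that equals the prescribed sign at signed positions, has modulus at most $1-\gamma/2$ at tied positions, and satisfies*

$$\mathcal S^{(t)}\mathbf e_b=(\mathcal S^{(t)})^T\mathbf e_b=-\kappa_t\beta_b\mathbf e_b,\qquad\|\mathcal S^{(t)}\|\le9\sqrt n\qquad\text{for all }t,b.\tag{9}$$

*Proof* Outside the active block, take $\mathcal S^{(t)}=-\kappa_t\sum_{b<r}\beta_b\mathbf e_b\mathbf e_b^T$. On the active block, put $c=\kappa_t\beta$ and take
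$$\begin{bmatrix}\mathbf K_t&\mathbf B_t\\\mathbf C_t^T&\mathbf G_t\end{bmatrix}.$$
For $t\equiv1$, let $\mathbf K_t=\mathbf K-c\mathbf I$, $\mathbf B_t=\mathbf B$ and $\mathbf C_t=\mathbf C$. For the other slices, let $\mathbf K_t=\mathbf K'$ if $t\equiv2$ and $\mathbf K_t=0$ otherwise, and let
$$\mathbf B_t=-(\mathbf K_t\mathbf 1+c\mathbf 1)\mathbf 1^T/n_0,\qquad\mathbf C_t=-(\mathbf K_t^T\mathbf 1+c\mathbf 1)\mathbf 1^T/n_0 .$$
In each case the rows and columns indexed by $V$ sum to $-c$.

The vectors $\mathbf u=-c\mathbf 1-\mathbf C_t^T\mathbf 1$ and $\mathbf v=-c\mathbf 1-\mathbf B_t^T\mathbf 1$ have entries of modulus at most $2D$. Both sum to $c(D-n_0)+\mathbf 1^T\mathbf K_t\mathbf 1$. Therefore
$$\mathbf G_t=\frac{\mathbf u\mathbf 1^T+\mathbf 1\mathbf v^T}{n_0}-\frac{\mathbf 1^T\mathbf u}{n_0^2}\mathbf 1\mathbf 1^T$$
makes the remaining rows and columns sum to $-c$.

Every tied entry has modulus at most $\max\{\beta_1,6D/n_0\}\le1-\gamma/2$. The diagonal blocks have norm at most $6D$, and the off-diagonal blocks have norm at most $3\sqrt{n_0}$. This proves Eq. (9). □

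## 5 Localization of Critical Points

We first show that every critical point is close to $\mathcal J$. Nothing is assumed about its rank, its objective value or the gaps between its singular values.

### 5.1 The Matrix Version

**Lemma 4** *Let $\mathbf A=\mathbf J+\mathbf H$ be any complex $N\times N$ matrix. Let $\mathbf P$ and $\mathbf P'$ be subgradients at $\mathbf A$ of the nuclear norm and of $\sum_{j\le r}\sigma_j$.*

*(a) If $\mathbf A_i$ keeps one row or one column of $\mathbf A$ and is zero elsewhere, then $\mathrm{Re}\langle\mathbf P-\mathbf P',\mathbf A_i\rangle\ge0$.*

*(b)* $\displaystyle\mathrm{Re}\langle\mathbf P-\mathbf P',\mathbf H\rangle\ge-r\|\mathbf U^T\mathbf H\mathbf U\|-\frac{5r}{n}\big(\|\mathbf H\mathbf U\|_F^2+\|\mathbf H^*\mathbf U\|_F^2\big).$

*Proof* The matrix $\mathbf P'$ is a convex combination of matrices $\sum_{l\le r}\mathbf u_l\mathbf v_l^*$ that come from full singular value decompositions $\mathbf A=\sum_l\sigma_l\mathbf u_l\mathbf v_l^*$. It suffices to treat one of them.

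(a) The matrices $\mathbf A(\mathbf P-\mathbf P')^*=\sum_{l>r}\sigma_l\mathbf u_l\mathbf u_l^*$ and $(\mathbf P-\mathbf P')^*\mathbf A=\sum_{l>r}\sigma_l\mathbf v_l\mathbf v_l^*$ have nonnegative diagonals.

(b) Let $\widetilde{\mathbf A}=\begin{bmatrix}0&\mathbf A\\\mathbf A^*&0\end{bmatrix}$, and define $\widetilde{\mathbf H}$ in the same way. The vectors $\mathbf w_{\pm l}=(\mathbf u_l,\pm\mathbf v_l)/\sqrt2$ form an orthonormal eigenbasis of $\widetilde{\mathbf A}$, with eigenvalues $\pm\sigma_l$. Put $\mathbf z_b=(\mathbf e_b,\mathbf e_b)/\sqrt2$, $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_r]$ and $p_{b,l}=|\mathbf z_b^*\mathbf w_l|^2$. For each $b$ the weights $p_{b,l}$ sum to one, and

$$\widetilde{\mathbf A}\mathbf z_b=\nu_b\mathbf z_b+\widetilde{\mathbf H}\mathbf z_b.\tag{10}$$

Convexity gives $\mathrm{Re}\langle\mathbf P,\mathbf H\rangle\ge\|\mathbf A\|_*-\sum_b\nu_b$. Direct calculation gives
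$$\mathrm{Re}\langle\mathbf P',\mathbf H\rangle=\sum_{l=1}^r\sigma_l-\sum_b\nu_b\sum_{l=1}^r(p_{b,l}-p_{b,-l}).$$
Let $P_b$ be the total weight of $\mathbf z_b$ on eigenvalues at most $n/2$. Subtracting the two relations yields

$$-\mathrm{Re}\langle\mathbf P-\mathbf P',\mathbf H\rangle\le2\sum_b\nu_bP_b+\sum_{l>r,\ \sigma_l>n/2}\Big(\sum_b\nu_bp_{b,l}-\sigma_l\Big).\tag{11}$$

Since $\nu_b\ge n$, Eq. (10) gives $(\nu_b/2)^2P_b\le\|\widetilde{\mathbf H}\mathbf z_b\|^2$. So the first term is at most $8\|\widetilde{\mathbf H}\mathbf Z\|_F^2/n$.

For a term of the second sum, write $\mathbf w_l=\mathbf Z\mathbf c_l+\mathbf w^\perp$ with $\mathbf Z^*\mathbf w^\perp=0$. By Eq. (10), $\sum_b(\nu_b-\sigma_l)p_{b,l}=-(\mathbf Z\mathbf c_l)^*\widetilde{\mathbf H}\mathbf w_l$. Hence

$$\begin{aligned}\sum_b\nu_bp_{b,l}-\sigma_l&=-\mathbf c_l^*\mathbf Z^*\widetilde{\mathbf H}\mathbf Z\mathbf c_l-\mathrm{Re}\,(\widetilde{\mathbf H}\mathbf Z\mathbf c_l)^*\mathbf w^\perp-\sigma_l\|\mathbf w^\perp\|^2\\&\le\|\mathbf c_l\|^2\Big(\|\mathbf Z^*\widetilde{\mathbf H}\mathbf Z\|+\frac{\|\widetilde{\mathbf H}\mathbf Z\|_F^2}{2n}\Big),\end{aligned}$$

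where we maximized over $\|\mathbf w^\perp\|$ and used $\sigma_l>n/2$. Finally,
$$\sum_l\|\mathbf c_l\|^2\le r,\qquad\|\mathbf Z^*\widetilde{\mathbf H}\mathbf Z\|\le\|\mathbf U^T\mathbf H\mathbf U\|,\qquad2\|\widetilde{\mathbf H}\mathbf Z\|_F^2=\|\mathbf H\mathbf U\|_F^2+\|\mathbf H^*\mathbf U\|_F^2 .$$
Substitution in Eq. (11) proves (b). □

### 5.2 The Tensor Version

The bound in Lemma 4(b) is quadratic in $\mathbf H$. Part (a) controls every row and column, which turns it into a small linear bound.

**Theorem 1 (Localization)** *Suppose $\alpha\le\gamma^2n/(400r^2)$. Let $(\mathcal X,\mathcal E)$ be an $\varepsilon$-KKT pair with $\varepsilon\le\gamma/4$, and put $\mathcal Y'=\mathcal X+\mathcal E$. If $\|\mathcal Y'-\mathcal J\|_1\le1$, then*
$$\|\mathcal X-\mathcal J\|_1\le\frac4\gamma\|\mathcal Y'-\mathcal J\|_1 .$$

*Proof* Let the subscript $[i]$ keep one horizontal or one lateral slice of a tensor and set the rest to zero. Eq. (3) and Lemma 4(a) give $\langle\mathcal L,\mathcal X_{[i]}\rangle\ge-\beta_1\|\mathcal X_{[i]}\|_1$. On the other hand,
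$$\langle\Lambda,\mathcal X_{[i]}\rangle=\langle\Lambda,\mathcal Y'_{[i]}\rangle-\|\mathcal E_{[i]}\|_1\le2\|\mathcal Y'_{[i]}\|_1-\|\mathcal X_{[i]}\|_1 .$$
Thus $(\gamma-\varepsilon)\|\mathcal X_{[i]}\|_1\le2(rn+1)$. With $\mathcal H=\mathcal X-\mathcal J$, it follows that $\|\mathcal H_{[i]}\|_1\le7rn/\gamma$.

The rows of $\mathbf U$ have norm at most $1/\sqrt n$. So every Fourier slice $\mathbf H$ of $\mathcal H$ satisfies
$$\|\mathbf U^T\mathbf H\mathbf U\|\le\frac{\|\mathcal H\|_1}{n},\qquad\|\mathbf H\mathbf U\|_F^2\le\frac1n\sum_i\|\mathcal H_{[i]}\|_1^2\le\frac{7r}{\gamma}\|\mathcal H\|_1,$$
where the sum is over horizontal slices. Lateral slices give the same bound for $\mathbf H^*\mathbf U$. Eq. (3) and Lemma 4(b) now yield
$$\langle\mathcal L,\mathcal H\rangle\ge-\Big(\beta_1+\frac{71r^2\alpha}{\gamma n}\Big)\|\mathcal H\|_1\ge-\Big(\beta_1+\frac\gamma4\Big)\|\mathcal H\|_1 .$$
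As above, $\langle\Lambda,\mathcal H\rangle\le2\|\mathcal Y'-\mathcal J\|_1-\|\mathcal H\|_1$. Since $\langle\mathcal L-\Lambda,\mathcal H\rangle\le(\gamma/4)\|\mathcal H\|_1$, the claim follows. □

Define
$$\mathcal N=\{\mathcal X:\|\mathcal X-\mathcal J\|_1<21n_3N^3\tau/\gamma\}.$$
Its radius is below $1/2$ when $c_0$ is large. Both $\mathcal Y$ and every $\Phi(\mathbf y)$ are within $l_1$-distance $4n_3N^3\tau$ of $\mathcal J$. By Theorem 1, $\mathcal N$ also contains the first component of every $\varepsilon$-KKT pair with $\varepsilon\le\tau$.

## 6 The Landscape Analysis

Fix indices $o\in G$ and $i_p\in V_p$. Let $y_p(\mathcal X)$ be the point of $[a_p^-,a_p^+]$ nearest to $(\mathcal X-\mathcal J)_{i_p,o,1}/\tau$. The map $\mathcal X\mapsto\mathbf y(\mathcal X)$ is $1/\tau$-Lipschitz and is a left inverse of $\Phi$.

**Lemma 5 (Sharpness)** *There is a constant $c_1$, independent of $\tau$, such that every $\mathcal X\in\mathcal N$ satisfies*
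$$F(\mathcal X)\ge F(\Phi(\mathbf y))+N^{-c_1}\|\mathcal X-\Phi(\mathbf y)\|_F,\qquad\mathbf y=\mathbf y(\mathcal X).$$

*Proof* Let $\mathcal R(\mathcal X)$ truncate each Fourier slice to rank $r$, and put $\mathcal T=\mathcal X-\mathcal R(\mathcal X)$. On $\mathcal N$, the $r$ leading singular values of each slice are simple, with gaps at least $n-1$. The corresponding eigenprojections of the dilation are contour integrals of its resolvent over fixed circles. Thus $\mathcal R$ is real and well defined, and $\mathcal R$, these singular values and $f_2$ are smooth with second derivatives $O(1)$.

We have the identity

$$F(\mathcal X)=\langle\mathcal S,\mathcal Y\rangle+\psi(\mathcal X)+\Delta(\mathcal X),\tag{12}$$

where

$$\begin{aligned}\psi(\mathcal X)&=-\langle\mathcal S,\mathcal R(\mathcal X)\rangle-\sum_k\theta_k\sum_{b\le r}\beta_b\sigma_b(\overline{\mathcal X}^{(k)}),\\\Delta(\mathcal X)&=\Big[\alpha\sum_k\theta_k\|\overline{\mathcal T}^{(k)}\|_*-\langle\mathcal S,\mathcal T\rangle\Big]+\Big[\|\mathcal Y-\mathcal X\|_1-\langle\mathcal S,\mathcal Y-\mathcal X\rangle\Big].\end{aligned}$$

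By the properties listed after Eq. (8), $\Delta$ vanishes on the image of $\Phi$.

*Step 1: $\psi$ is $O(\tau)$-Lipschitz on $\mathcal N$.* Put $\mathbf\Pi=\mathbf U\mathbf U^T$. The derivative of $\mathcal R$ at $\mathcal J$ acts on each frontal slice as the projection $\mathbf H\mapsto\mathbf\Pi\mathbf H+\mathbf H\mathbf\Pi-\mathbf\Pi\mathbf H\mathbf\Pi$. By Eq. (9), the first term of $\psi$ has derivative $\sum_{t,b}\kappa_t\beta_b\mathbf e_b^T\mathcal H^{(t)}\mathbf e_b$ in the direction $\mathcal H$. The derivative of $\sigma_b$ is $\mathrm{Re}\,\mathbf e_b^T\overline{\mathcal H}^{(k)}\mathbf e_b$, so the second term has the opposite derivative. Hence $\nabla\psi(\mathcal J)=0$, and the bound on second derivatives proves the claim.

*Step 2: $\mathcal X-\Phi(\mathbf y)=O(\Delta)$.* Parseval's identity and Eq. (9) give $|\langle\mathcal S,\mathcal T\rangle|\le9\sqrt n\sum_k\|\overline{\mathcal T}^{(k)}\|_*$. By Eq. (5), the first bracket of $\Delta$ is at least $\sum_k\|\overline{\mathcal T}^{(k)}\|_*$. The second bracket is a sum of nonnegative terms. Consequently:

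- $\mathcal T=O(\Delta)$;
- $\mathcal X-\mathcal J=O(\Delta)$ at tied positions;
- $\mathcal S_{ijt}(\mathcal X-\mathcal Y)_{ijt}\le\Delta$ at signed positions.

Pick $o_b\in I_b$ for $b<r$, and let $i,j\in I_r$. In any Fourier slice, consider the minor with rows $o_1,\dots,o_{r-1},o,i$ and columns $o_1,\dots,o_{r-1},o,j$. It vanishes for $\mathcal R(\mathcal X)$, so it is $O(\Delta)$ for $\mathcal X$. The tube $(o,o)$ and all tubes outside the active block are tied. The minor therefore equals $r!\,(\mathcal X_{ij}-\mathcal X_{io}\mathcal X_{oj})+O(\Delta)$, evaluated at $g=\zeta^k$. As tubes,

$$\mathcal X_{ij}=\mathcal X_{io}\mathcal X_{oj}+O(\Delta).\tag{13}$$

Put $u_i=(\mathcal X-\mathcal J)_{i,o,1}$ and $v_i=(\mathcal X-\mathcal J)_{o,i,1}$. The ties give $\mathcal X_{io}=1+u_ig+O(\Delta)$ and $\mathcal X_{oi}=1+v_ig+O(\Delta)$. They also give $u_i,v_i=O(\Delta)$ for $i\in G$.

At a link $(i,j)$, slice $1$ is tied. So Eq. (13) gives $u_i+v_j=O(\Delta)$ if $n_3\ge2$, and $(1+u_i)(1+v_j)=1+O(\Delta)$ if $n_3=1$. Following the links around $V_p$, we obtain $u_i=u_{i_p}+O(\Delta)$ for all $i\in V_p$. In the two cases we also obtain $v_i=-u_{i_p}+O(\Delta)$ and $1+v_i=(1+u_{i_p})^{-1}+O(\Delta)$, respectively.

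For $j\in G$, Eq. (13) gives $(\mathcal X-\mathcal J)_{i_p,j,1}=u_{i_p}+O(\Delta)$. Row $i_p$ of $\mathbf B$ contains both signs, so
$$\tau a_p^--O(\Delta)\le u_{i_p}\le\tau a_p^++O(\Delta).$$
Thus $u_{i_p}=\tau y_p+O(\Delta)$. Substitution in Eq. (13) completes Step 2.

By Eq. (12) and Step 1, $F(\mathcal X)-F(\Phi(\mathbf y))\ge\Delta-O(\tau)\|\mathcal X-\Phi(\mathbf y)\|_F$. Step 2 now proves the lemma for large $c_0$. □

**Lemma 6 (Reduced Objective)** *We have $F(\Phi(\mathbf y))=\mathrm{const}+2\tau^2\varphi(\mathbf y)$, where $\varphi$ is smooth with second derivatives $O(1)$. For some number $\eta_0\ge0$,*

$$\nabla\varphi(\mathbf y)=(0,\nabla q(\mathbf x))+2(1+\eta_0)s(\mathbf y)\mathbf 1+O(\tau).\tag{14}$$

*If $n_3\ge2$, then exactly*

$$\varphi(\mathbf y)=q(\mathbf x)+(1+\eta(\mathbf y))\,s(\mathbf y)^2,\qquad\eta\ge0,\quad\nabla\eta=O(\tau).\tag{15}$$

*Proof* By Eq. (12), $F(\Phi)$ equals $-\langle\mathcal S,\Phi-\mathcal J\rangle-\beta\sum_k\theta_k\sigma_r(\overline\Phi^{(k)})$ up to a constant. Here $\sigma_r$ is the singular value of the active block. Write $s=s(\mathbf y)$, so that $\sum_i\xi_i=ms$ and $\|\xi\|^2=m\|\mathbf y\|^2$.

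Suppose $n_3\ge2$. On the active block, $\Phi-\mathcal J=\tau(\xi\mathbf 1^T-\mathbf 1\xi^T)g-\tau^2\xi\xi^Tg^2$. The first term is orthogonal to $\mathcal S$ by Eq. (9). By Eq. (6),
$$-\langle\mathcal S,\Phi-\mathcal J\rangle=\tau^2\big(2q(\mathbf x)+2s^2+\beta\|\xi\|^2\big).$$
With $A=n+\tau^2\|\xi\|^2$ and $h_k=2m\,\mathrm{Re}\,\zeta^k$,
$$\sigma_r(\overline\Phi^{(k)})=\|\mathbf 1+\tau\zeta^k\xi\|\,\|\mathbf 1-\tau\zeta^k\xi\|=\sqrt{A^2-\tau^2h_k^2s^2}.$$
The terms $\beta\tau^2\|\xi\|^2$ cancel. This gives Eq. (15) with
$$\eta=\frac\beta2\sum_k\frac{\theta_kh_k^2}{A+\sqrt{A^2-\tau^2h_k^2s^2}},$$
and Eq. (14) follows with $\eta_0=\eta(0)$.

Suppose $n_3=1$. On the active block, $\mathcal S+\beta\mathbf I$ has zero row and column sums and equals $\mathbf K$ on $V\times V$. The diagonal of $\Phi-\mathcal J$ is zero. Hence
$$-\langle\mathcal S,\Phi-\mathcal J\rangle=\sum_{i,j\in V}K_{ij}\frac{\tau^2\xi_i\xi_j}{1+\tau\xi_j}=2\tau^2\big(q(\mathbf x)+s^2+\beta\|\xi\|^2\big)+O(\tau^3).$$
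Also $\sigma_r^2=n^2+\sum_{i<j}(\Phi_{ij}-\Phi_{ji})^2$, so
$$\sigma_r=n+2\tau^2\big(\|\xi\|^2-m^2s^2/n\big)+O(\tau^3).$$
Both errors are third-order Taylor remainders in $\tau\mathbf y$, so their first two derivatives in $\mathbf y$ are also $O(\tau^3)$. This gives Eq. (14) with $\eta_0=\beta m^2/n$. □

**Lemma 7** *Let $(\mathcal X,\mathcal E)$ be an $\varepsilon$-KKT pair with $0\le\varepsilon\le\tau$, and put $\mathbf y=\mathbf y(\mathcal X)$. Then $\mathcal X=\Phi(\mathbf y)+O(\varepsilon)$, and every $\mathbf y'$ in the box satisfies*

$$\varphi(\mathbf y')\ge\varphi(\mathbf y)-O(\varepsilon/\tau^2)-O(\|\mathbf y'-\mathbf y\|^2).\tag{16}$$

*Proof* By Theorem 1, $\mathcal X\in\mathcal N$. Let $\mathcal X'\in\mathcal N$. Convexity of $f_1$ and smoothness of $f_2$ give
$$(f_1-f_2)(\mathcal X')\ge(f_1-f_2)(\mathcal X)+\langle\mathcal L,\mathcal X'-\mathcal X\rangle-O(\|\mathcal X'-\mathcal X\|_F^2).$$
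Moreover,
$$\|\mathcal Y-\mathcal X'\|_1\ge\langle\Lambda,\mathcal Y-\mathcal X'\rangle\ge\|\mathcal Y-\mathcal X\|_1-\langle\Lambda,\mathcal X'-\mathcal X\rangle-O(\varepsilon).$$
Adding these, $F(\mathcal X')\ge F(\mathcal X)-O(\varepsilon)-O(\|\mathcal X'-\mathcal X\|_F^2)$.

Take $\mathcal X'=\Phi(\mathbf y)$. Since $\mathcal N$ has diameter $O(\tau)$, Lemma 5 gives $(N^{-c_1}-O(\tau))\|\mathcal X-\Phi(\mathbf y)\|_F\le O(\varepsilon)$. This is the first claim. Now take $\mathcal X'=\Phi(\mathbf y')$, and use $F(\mathcal X)\ge F(\Phi(\mathbf y))$ and $\Phi(\mathbf y')-\Phi(\mathbf y)=O(\tau\|\mathbf y'-\mathbf y\|)$. This gives Eq. (16). □

**Theorem 2 (Exact Embedding)** *Let Assumption 1 hold with $n_3\ge2$. From a unary program one can compute in polynomial time an integer observation, with entries polynomially bounded in $N$, and a map $\Psi$ from the box to tensors, such that:*

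*(a) the entry $(i_p,o,1)$ of $\Psi(\mathbf x)$ is $4x_p$;*

*(b) the critical points and the stationary points of Eq. (1) coincide, and they are exactly the tensors $\Psi(\mathbf x)$ with $\mathbf x$ a KKT point of the program;*

*(c) the local minimizers of Eq. (1) are exactly the tensors $\Psi(\mathbf x)$ with $\mathbf x$ a local minimizer of the program.*

*Proof* Take $\tau=N^{-c_0}$ and first consider the observation in Eq. (7). By Lemma 7 with $\varepsilon=0$, every critical point is $\Phi(\mathbf y)$ for a KKT point $\mathbf y$ of $\varphi$.

Conversely, let $\mathbf y$ be a KKT point of $\varphi$. Then $\varphi(\mathbf y')\ge\varphi(\mathbf y)-O(\|\mathbf y'-\mathbf y\|^2)$ on the box. By Lemma 5, every $\mathcal X\in\mathcal N$ satisfies
$$F(\mathcal X)\ge F(\Phi(\mathbf y(\mathcal X)))\ge F(\Phi(\mathbf y))-O(\|\mathcal X-\Phi(\mathbf y)\|_F^2).$$
So $0$ is a Fréchet subgradient, and $\Phi(\mathbf y)$ is stationary. The first inequality and the continuity of $\Phi$ and $\mathbf y(\cdot)$ also show that the local minimizers of $F$ and of $\varphi$ correspond.

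By Eq. (15), $\partial_0\varphi=s\,(2+2\eta+s\,\partial_0\eta)$ has the sign of $s$. It is positive at $x_0=a_0^+$ and negative at $x_0=a_0^-$. Every KKT point therefore has $x_0$ interior and $s=0$. On $\{s=0\}$ we have $\nabla\varphi=(0,\nabla q)$. Also $\varphi\ge q$, with equality on $\{s=0\}$. Hence the map $\mathbf x\mapsto(-\mathbf 1^T\mathbf x,\mathbf x)$ matches the KKT points, and the local minimizers, of $q$ with those of $\varphi$.

Finally, $F$ is jointly positively homogeneous in $(\mathcal X,\mathcal Y)$. Take the observation $(4/\tau)\mathcal J+4\mathcal Z$ and the map $\Psi(\mathbf x)=(4/\tau)\Phi(-\mathbf 1^T\mathbf x,\mathbf x)$. □

*Remark 1* This observation is a low-rank tensor plus a sparse one. The first term has tubal rank $r$, condition number $r$ and bounded incoherence. The second is supported on at most $\sqrt N$ horizontal and $\sqrt N$ lateral slices.

## 7 Lower Bounds

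**Theorem 3 (Distance to a Stationary Point)** *Let Assumption 1 hold with $n_3\ge2$. There is a constant $c$ such that, for integer observations with $\|\mathcal Y\|_\infty\le N^c$:*

*(a) finding $\widehat{\mathcal X}$ with $\|\widehat{\mathcal X}-\mathcal X\|_\infty\le1$ for some stationary point $\mathcal X$ is CLS-hard, and the same holds for critical points;*

*(b) finding $\widehat{\mathcal X}$ with $\|\widehat{\mathcal X}-\mathcal X\|_\infty\le1$ for some local minimizer $\mathcal X$ is PLS-hard.*

*Proof* By Theorem 2, the numbers $\widehat{\mathcal X}_{i_p,o,1}/4$ are within $1/4$ of a KKT point, or of a local minimizer, of the given unary program. Apply Lemma 2. □

**Corollary 1 (No Polynomial Rate)** *Let Assumption 1 hold with $n_3\ge2$. Suppose a deterministic method computes its $k$-th iterate $\mathcal X_k$ in time polynomial in $k$ and the input length. Suppose there are constants $C,c>0$ such that, for all integer observations and all $k$,*
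$$\min_{j\le k}\ \mathrm{dist}_\infty(\mathcal X_j,\{\text{critical points}\})\le(N+\|\mathcal Y\|_\infty)^C\,k^{-c}.$$
*Then every problem in CLS is solvable in polynomial time.*

*Proof* On the instances of Theorem 3, one of polynomially many iterates is within distance one of a critical point. Decode each iterate, and check whether the result is a KKT point of the quadratic program from which the reduction started. □

We next replace distance by the residual in the optimality conditions. Here the lower bound also covers matrices, and it has a matching upper bound.

**Theorem 4 (Residual Accuracy)** *Let Assumption 1 hold, with any $n_3\ge1$. Given rational $\mathcal Y$ and $\varepsilon\in(0,1)$ in binary, finding an $\varepsilon$-critical point is CLS-complete. Such a point can be found in time polynomial in the input length, $\|\mathcal Y\|_1$ and $1/\varepsilon$.*

*Proof* We prove hardness here and the upper bounds in Sect. 9.2. Given a unary program, let $\delta\le1$ be as in Lemma 1. Use Eq. (7) with $\tau=\delta N^{-c_0}$, and put $\varepsilon=\tau^4$.

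Let $\widehat{\mathcal X}$ be within $\varepsilon$ of the first component $\mathcal X$ of an $\varepsilon$-KKT pair, and put $\mathbf y=\mathbf y(\mathcal X)$. Apply Eq. (16) to steps of length $\tau$ along the coordinate axes. This gives
$$y_p\ge a_p^-+\tau\ \Rightarrow\ \partial_p\varphi\le O(\tau),\qquad y_p\le a_p^+-\tau\ \Rightarrow\ \partial_p\varphi\ge-O(\tau).$$
If $s>0$ then $y_0\ge a_0^-+1$, and if $s<0$ then $y_0\le a_0^+-1$. So Eq. (14) with $p=0$ yields $(1+\eta_0)s=O(\tau)$. The displayed implications therefore hold with $q$ in place of $\varphi$.

Compute $\mathbf y(\widehat{\mathcal X})$, which is within $\tau^3$ of $\mathbf y$. Move each coordinate that is within $2\tau$ of an endpoint to that endpoint, and discard coordinate $0$. The result is an $O(\tau)$-KKT point of $q$, hence a $\delta$-KKT point when $c_0$ is large. Lemmas 1 and 2 complete the reduction. □

## 8 Conclusion and Discussion

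### 8.1 Conclusion

With at least two frontal slices, the stationary points of the CCSVS model can reproduce exactly the KKT points of any unary quadratic program over a box. This holds for every fixed separation parameter and all weights allowed by Assumption 1.

Unless CLS is solvable in polynomial time, this limits any corrected convergence theorem that applies to all observations. The residual can be reduced to $\varepsilon$ at a cost polynomial in $1/\varepsilon$, but not at a cost polynomial in $\log(1/\varepsilon)$. The distance to the stationary set, which is what whole-sequence convergence is meant to control, admits no polynomial rate.

### 8.2 Discussion

#### 8.2.1 The Limitations of the Construction

The running-time consequences are worst-case and depend on the hardness of CLS or PLS. Proposition 1 and Theorems 1 and 2 are unconditional. For $n_3=1$ the embedding is only approximate, so we prove Theorem 4 but not Theorem 3 in that case. The entries in Theorem 3 grow polynomially with $N$, and we do not prove hardness for a fixed bit depth.

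#### 8.2.2 The Role of the Corruption Pattern

Our corruption affects a vanishing fraction of the entries, but it is concentrated on a few horizontal and lateral slices. It is not covered by the random-support models used in recovery theorems. By Remark 1, incoherence, good conditioning and overall sparsity do not remove the hardness. A fast convergence theorem needs a further hypothesis, such as one on how the outliers are spread.

## 9 Appendix

### 9.1 The Proof of Lemma 2

*Step 1: reduction to unary data.* Let $P$ be a quadratic polynomial on a unit cube, with integer coefficients in binary. We construct a unary program with extra variables whose KKT points and local minimizers project to those of $P$. For KKT points, such a reduction is due to Deligkas et al. (2026).

Add a variable with range $[1,1]$, so that $2P=\mathbf x^T\mathbf M\mathbf x$ with $\mathbf M$ symmetric and integral. Choose the least $b\ge2$ with $W=(4^b-1)/3\ge\max_i\sum_j|M_{ij}|$. Then
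$$\mathbf x^T\mathbf M\mathbf x+W\|\mathbf x\|^2=\sum_{i<j}|M_{ij}|\big(x_i+\mathrm{sgn}(M_{ij})x_j\big)^2+\sum_i\Big(W+M_{ii}-\sum_{j\ne i}|M_{ij}|\Big)x_i^2 .$$
The coefficients are integers in $[0,4^b)$. Expanding them in base four writes the right side as a sum of polynomially many terms $4^{k-1}\ell(\mathbf x)^2$. In each term $1\le k\le b$, and $\ell$ is $x_i$ or $x_i\pm x_j$.

For each term introduce new variables $w_1,\dots,w_{b-1}\in[-5,5]$, put $w_0=w_b=0$, and define
$$\Gamma=\sum_{j=1}^b\rho_j^2,\qquad\rho_j=w_{j-1}-2w_j+[j=k]\,\ell(\mathbf x).$$
As $\mathbf w$ ranges over $\mathbb R^{b-1}$, the vector $(\rho_j)$ ranges bijectively over the hyperplane $\sum_j2^{j-1}\rho_j=2^{k-1}\ell(\mathbf x)$. So the unconstrained minimum of $\Gamma$ is $4^{k-1}\ell(\mathbf x)^2/W$. It is attained at a unique point $\mathbf w(\mathbf x)$, which is linear in $\mathbf x$.

Let $q=\sum\Gamma-\|\mathbf x\|^2$. Its matrix has polynomially bounded integer entries. We have $\partial q/\partial w_j=2(5w_j-2w_{j-1}-2w_{j+1}+c)$ with $|c|\le4$. This is positive at $w_j=5$ and negative at $w_j=-5$. At a KKT point, all $w_j$ are therefore interior, and $\mathbf w=\mathbf w(\mathbf x)$. Since $q(\mathbf x,\mathbf w(\mathbf x))=2P(\mathbf x)/W$, the chain rule transfers the KKT conditions to $P$. Local minimality transfers too, because $\mathbf w(\mathbf x')$ remains feasible for $\mathbf x'$ near $\mathbf x$.

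It now suffices to prove the lemma for binary coefficients.

*Step 2: CLS-hardness.* Let $p$ be a quadratic on $[0,1]^d$, scaled to have integer coefficients. Let $\delta$ be as in Lemma 1, and let $L$ bound the absolute row sums of the Hessian. Choose an integer $K\ge\max\{3,(4+L)/\delta\}$. On $[0,1]^{3d}$ define
$$P=K^3p(\mathbf x)+\sum_i(u_i-Kx_i)^2+\sum_i\big(v_i-K(1-x_i)\big)^2 .$$
At a KKT point, $u_i=\min\{1,Kx_i\}$ and $v_i=\min\{1,K(1-x_i)\}$. The two sums contribute at most $4K^2$ in modulus to $\partial P/\partial x_i$, so $\mathbf x$ is a $4/K$-KKT point of $p$.

Given approximations $\hat u_i,\hat v_i$ with error at most $1/4$, impose the following linear conditions on $\mathbf x'\in[0,1]^d$:

- $x'_i\le1/K$ if $\hat u_i<1/2$, and $\partial_ip(\mathbf x')\le4/K$ otherwise;
- $x'_i\ge1-1/K$ if $\hat v_i<1/2$, and $\partial_ip(\mathbf x')\ge-4/K$ otherwise.

The unknown point $\mathbf x$ satisfies them, so linear programming finds a solution. Set $x'_i=0$ if $\hat u_i<1/2$, and $x'_i=1$ if $\hat v_i<1/2$. These cases are disjoint because $K\ge3$. Each partial derivative changes by at most $L/K$. We obtain a $\delta$-KKT point of $p$, and Lemma 1 gives an exact one.

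*Step 3: PLS-hardness.* For a graph with integer weights $w_{ij}$, define on the unit cube
$$P=-2\sum_{i<j}w_{ij}(x_i+x_j-2x_ix_j)+\sum_ix_i(1-x_i).$$
This function is strictly concave in each coordinate. Its local minimizers are therefore vertices, which can be recovered by rounding. At a vertex, the derivative along the edge that moves $i$ is $1-2G_i$, where the integer $G_i$ is the gain in cut weight. At a local minimizer this derivative is nonnegative, so $G_i\le0$ for all $i$. □

### 9.2 The Remaining Proof of Theorem 4

*Smoothing.* For a norm $\nu$ and $h>0$, the Moreau envelope is $\min_{\mathbf B}\nu(\mathbf B)+\|\mathbf A-\mathbf B\|_F^2/(2h)$. Its gradient is $1/h$-Lipschitz and is a subgradient of $\nu$ at the minimizer. In Eq. (2), replace the $l_1$-norm, the nuclear norm and the norm $\nu=\sum_{j\le r}(\alpha+\beta_j)\sigma_j$ by their envelopes. Call the result $F_h$.

Let $\mathbf A=\sum_l\sigma_l\mathbf u_l\mathbf v_l^*$ be a Fourier slice of $\mathcal X$. The minimizer for $\nu$ is $\mathbf B=\sum_ls_l\mathbf u_l\mathbf v_l^*$, where $(s_l)$ is nonincreasing and $0\le s_l\le\sigma_l$. Put $\mathbf A'=\sum_l(s_l-h)_+\mathbf u_l\mathbf v_l^*$.

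Both spectral envelope gradients are subgradients at $\mathbf A'$. For the nuclear norm, the gradient is $\sum_l\min\{\sigma_l/h,1\}\mathbf u_l\mathbf v_l^*$, and $s_l>h$ implies $\sigma_l>h$. For $\nu$, we have $\nu(\mathbf B)=\nu(\mathbf A')+\nu(\mathbf B-\mathbf A')$, so any subgradient at $\mathbf B$ is one at $\mathbf A'$.

The map $\mathbf A\mapsto\mathbf A'$ commutes with conjugation, so the slices $\mathbf A'$ define a real tensor $\mathcal X'$. Let $\mathcal E$ be the soft-thresholding of $\mathcal Y-\mathcal X$ at level $h$. Then
$$\nabla F_h(\mathcal X)=\mathcal L-\Lambda,\qquad\mathcal L\in\partial f_1(\mathcal X')-\partial f_2(\mathcal X'),\qquad\Lambda\in\partial\|\mathcal E\|_1,$$
and both $\mathcal X'-\mathcal X$ and $\mathcal Y-\mathcal X-\mathcal E$ are $O(h)$. Take $h=\varepsilon N^{-c}$ with $c$ a large constant. Then $\|\nabla F_h(\mathcal X)\|_F\le\varepsilon$ implies that $\mathcal X$ is $\varepsilon$-critical. Since $\langle\mathcal L,\mathcal X'\rangle=(f_1-f_2)(\mathcal X')\ge-\beta_1\|\mathcal X'\|_1$, we also have

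$$\langle\nabla F_h(\mathcal X),\mathcal X\rangle\ge\gamma\|\mathcal X\|_1-2\|\mathcal Y\|_1-1.\tag{17}$$

*Reduction to a fixed point.* Let $M=1+(2\|\mathcal Y\|_1+2)/\gamma$, and let $L=O(1/h)$, $L\ge1$, be a Lipschitz constant of $\nabla F_h$. Let $T(\mathcal X)$ be the projection of $\mathcal X-\nabla F_h(\mathcal X)/L$ onto the cube $\|\cdot\|_\infty\le M$. Suppose that
$$\|T(\mathcal X)-\mathcal X\|_F\le\delta:=\varepsilon/(LMN^c).$$
The projection inequality, tested at $0$, gives $\langle\nabla F_h(\mathcal X),\mathcal X\rangle\le1$. By Eq. (17), $\|\mathcal X\|_1\le M-1$. So $T(\mathcal X)$ is interior, and $\|\nabla F_h(\mathcal X)\|_F\le L\delta\le\varepsilon$. It suffices to find such an $\mathcal X$.

*Membership.* Both $F_h$ and $T$ are Lipschitz. They can be evaluated to any number of bits in polynomial time, using approximate singular value decompositions and a convex quadratic program for $(s_l)$.

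Finding an approximate fixed point of a polynomial-time computable Lipschitz self-map of a cube is in PPAD (Etessami & Yannakakis, 2010). We apply this to the piecewise linear interpolation of rounded values of $T$ on a fine grid.

The descent inequality
$$F_h(T(\mathcal X))\le F_h(\mathcal X)-\tfrac L2\|T(\mathcal X)-\mathcal X\|_F^2$$
shows that each step from a non-solution gains at least $\delta^2/2$. Half of this gain survives when iterates and values are rounded to polynomially many bits. This places the problem in PLS, and hence in CLS. Since $F_h$ varies by $O(M)$ on the cube, the rounded iteration stops after $O(M/\delta^2)$ steps, which gives the stated running time. □
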